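\documentclass[final,3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\journal{arXiv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}

\begin{document}

\begin{frontmatter}

\title{\LARGE\bf Distributed Traffic Allocation in Connectionless Networks:\\ A Short Convergence Proof with a Sharp Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the distributed primal-dual algorithm that Wang, Ashour, Lagoa, Aybat, Che and Duan proposed for a convex relaxation of non-concave network utility maximization. Their main theorem states that the averaged iterates converge, with utility error and constraint violation of order $1/K$ after $K$ iterations. We give a short, self-contained proof. Each constraint is assigned a backlog, chosen so that the change in its square obeys one identity whether or not the price is clipped at zero. Adding this identity to the optimality condition of the rate update gives a single inequality, which implies both error bounds and the convergence of the iterates. No primal-dual gap, dual average or block matrix is needed. The constant printed in the original theorem requires a correction: on a three-node network, both bounds fail with that constant, whereas ours is asymptotically attained.
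\end{abstract}

\end{frontmatter}

\section{INTRODUCTION}

Network utility maximization (NUM) treats the sharing of bandwidth as an optimization problem, in which prices coordinate the decisions of individual nodes \cite{Kelly}. Wang et al.\ \cite{Wang} study NUM with non-concave utilities and hop-by-hop forwarding. They pass to a convex moment relaxation and solve it by a distributed primal-dual algorithm (DPDA). Their main theorem \cite[Theorem 1]{Wang} asserts convergence of DPDA with explicit $O(1/K)$ error bounds.

The proof in \cite{Wang} uses two Schur complements and Gershgorin's theorem to show that a block matrix is positive semidefinite. For the rest it refers to Aybat and Yazdandoost Hamedani \cite{Aybat}, who build on the gap estimate of Chambolle and Pock \cite{CP11,CP16}. The shortest derivation of that estimate known to us is the four-line argument of Lu and Yang \cite{LuYang}, based on the proximal point interpretation of \cite{HeYuan}. To reach the theorem along this route, one must also verify the matrix condition, recast both updates as a monotone inclusion, and convert the gap into error bounds by inserting test multipliers that depend on $K$.

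A second line of work measures constraint violation directly, by virtual queues. When prices are never clipped, the queue is the running sum of the residuals and its square can be expanded exactly. This is done by Yu and Neely \cite[Lemmas 5--8]{YNback} and, in the language of penalty functions, by Malitsky \cite[inequality (21)]{Malitsky}. DPDA, however, clips its link prices at zero. Reference \cite[Lemmas 3--9]{YN} handles clipped prices, at the cost of several sign distinctions and correction terms. Its feasibility bound has an extra term involving the slack of the constraints at the optimum, which diverges as the step size approaches its limit.

These three papers are the closest to ours, and we take the queueing viewpoint from them. Our contribution is to measure the queue \emph{before} clipping. The exact expansion then remains valid for the capacity constraints, and the sign distinctions and correction terms disappear. The Lyapunov function is a plain sum of squares, and one inequality for it proves every assertion of the theorem. The variable itself is not new: it is the multiplier in the known description of the Chambolle--Pock method as a linearized alternating direction method \cite{CP11,Shefi}. We also use three standard devices, namely a row-by-row Cauchy--Schwarz estimate as in \cite{PC}, a penalty with twice the optimal multiplier as in \cite[Theorem 3.60]{Beck}, and Opial's subsequence argument \cite{Opial}. All are written out, and no cited result is assumed.

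The theorem cannot be proved with the constant printed in \cite{Wang}, because that version is false (Section \ref{sec:example}). We prove it with a corrected constant, which is sharp and at most five times the printed one.

\section{NOTATION}

We mostly keep the notation of \cite{Wang}. The network has sources $s\in\mathcal S$, forwarding nodes $b\in\mathcal B$, and links $l$ of capacity $c_l$. Each source generates one flow, which travels to its destination through prescribed sets of next hops. Source $s$ controls the rates $\x_s^{\rm out}=[x_{s,l}^{\rm out}]_l$ on its own links, their total $r_s$, and a moment vector $\m_s=[m_{s,j}]_{j=0}^{\ell}$. Node $b$ controls the rate $x_{i,b,l}^{\rm out}$ at which it forwards flow $i$ over link $l$ to the neighbor $e_l(b)$. The vector $\x$ collects all these variables.

For a link $l$ that carries forwarded traffic, $A_l\x$ is the sum of the rates on $l$, in both directions, and
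\[
h_l(\x)\triangleq\max\{A_l\x-c_l,0\}
\]
is its overload. Sums involving $A_l$, $h_l$ or link prices run over these links. The number of terms in $A_l\x$ is $m_l$, the number of sources using $l$ (a flow routed both ways over $l$ would count twice).

The matrix $B$ has a row for each flow at each forwarding node that it visits. That row computes outflow minus inflow. Thus a source rate appears in at most one row and a forwarded rate in at most two, always with coefficient $\pm1$. We write $n_\rho$ for the number of nonzero entries in row $\rho$. Finally, $\|\cdot\|$ is the Euclidean norm and $P_{\mathcal C}$ is the projection onto a closed convex set $\mathcal C$.

\section{PROBLEM FORMULATION}

Let source $s$ have utility $\sum_{j=0}^{\ell}p_{s,j}r_s^{j/\ell}$, with $\ell$ even. In the relaxation of \cite{Wang}, the triple $(\x_s^{\rm out},\m_s,r_s)$ ranges over the set $\mathcal A_s$ defined by
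\begin{gather*}
0\le x_{s,l}^{\rm out}\le c_l,\qquad \xi_s\le r_s=\sum\nolimits_l x_{s,l}^{\rm out}\le\zeta_s,\qquad m_{s,0}=1,\qquad m_{s,j}\le r_s^{j/\ell}\quad(1\le j\le\ell),\\
[m_{s,i+j}]_{i,j=0}^{\ell/2}\succeq0,\qquad[\beta_sm_{s,i+j}-m_{s,i+j+2}]_{i,j=0}^{\ell/2-1}\succeq0,
\end{gather*}
where $\xi_s,\zeta_s,\beta_s$ are given bounds. Let $\X$ be the product of the sets $\mathcal A_s$ and of one half-line $\mathbb R_+$ for each forwarded rate. The relaxed problem is
\begin{equation}\label{problem}
\underset{\x\in\X}{\text{maximize}}\quad f(\x)\triangleq\sum_{s\in\mathcal S}\mathbf p_s^T\m_s\qquad\text{subject to}\quad A_l\x\le c_l\ \text{ for all }l,\qquad B\x=0.
\end{equation}
Of $f$ and $\X$, the proofs use only that $f$ is linear and $\X$ is closed and convex. How well (\ref{problem}) approximates the non-concave problem is a separate question, which does not enter the theorem. The Lagrangian, for $\x\in\X$ and $\lambda\ge0$, is
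\[
L(\x,\lambda,\theta)=-f(\x)+\sum\nolimits_l\lambda_l(A_l\x-c_l)+\ip{\theta,B\x}.
\]

DPDA has positive step sizes $\gamma$, $\kappa_l$, $\tau_s$ and $\tau_{i,b,l}$. Put $\|\mathbf v\|_\tau^2\triangleq\sum_jv_j^2/\tau_j$, where $\tau_j=\tau_s$ for every variable of source $s$ and $\tau_j=\tau_{i,b,l}$ for $x_{i,b,l}^{\rm out}$. Starting from an arbitrary $\x^0$, with $\lambda^0=0$ and $\theta^0=\gamma B\x^0$, the iteration is \cite[Appendix B]{Wang}
\begin{equation}\label{dpda}
\begin{aligned}
\x^{k+1}&=\underset{\x\in\X}{\operatorname{argmin}}\ \Big\{L(\x,\lambda^k,\theta^k)+\tfrac12\|\x-\x^k\|_\tau^2\Big\},\\
\lambda_l^{k+1}&=\max\big\{\lambda_l^k+\kappa_l\big(A_l(2\x^{k+1}-\x^k)-c_l\big),\,0\big\},\\
\theta^{k+1}&=\theta^k+\gamma B(2\x^{k+1}-\x^k).
\end{aligned}
\end{equation}
Each link has one price and one step size, whose copies at an end point $b$ are written $\lambda_{b,l}$ and $\kappa_{b,l}$ in \cite{Wang}. Appendix B gives the node-by-node form of (\ref{dpda}).

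The step-size conditions of \cite{Wang} are
\begin{equation}\label{steps}
\frac1{\tau_s}-\gamma(4+d_s)\ge0,\qquad\frac1{\kappa_l}\Big(\frac1{\tau_{i,b,l}}-\gamma(4+d_{i,b,l})\Big)\ge m_l+1,
\end{equation}
for all sources and all forwarded rates, where the constants $d_s,d_{i,b,l}>0$ are sufficiently large. Indexing these constants like the $\tau_j$, we need only
\begin{equation}\label{large}
d_j\ge\sum_{\rho:\,B_{\rho j}\ne0}(n_\rho-2)\qquad\text{for every rate }x_j.
\end{equation}
This is the diagonal dominance required by the Gershgorin step in \cite{Wang}.

\section{MAIN RESULTS}

We first introduce the backlog and state the inequality that it satisfies. We then state the convergence theorem.

\subsection{The backlog inequality}

Absorb the dual step sizes into the residuals and prices by setting
\[
\g(\x)\triangleq\big([\sqrt{\kappa_l}\,(A_l\x-c_l)]_l,\ \sqrt\gamma\,B\x\big),\qquad\y\triangleq\big([\lambda_l/\sqrt{\kappa_l}]_l,\ \theta/\sqrt\gamma\big).
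\]
We call the two blocks the link coordinates and the node coordinates. Let $\Y$ be the cone of vectors whose link coordinates are nonnegative, and write $\g^k=\g(\x^k)$. Then $L=-f(\x)+\ip{\y,\g(\x)}$, and the price updates read $\y^{k+1}=P_\Y(\y^k+2\g^{k+1}-\g^k)$. Define the \emph{backlog} by
\begin{equation}\label{backlog}
\q^0\triangleq\big([-\sqrt{\kappa_l}\,h_l(\x^0)]_l,\ 0\big),\qquad\q^{k+1}\triangleq\y^k+\g^{k+1}-\g^k.
\end{equation}
The next proposition says that the backlog records all constraint violation, and limits how fast it can grow.

\begin{proposition}\label{prop}
Assume (\ref{steps}) and (\ref{large}). For every $k\ge0$,
\begin{equation}\label{records}
\g^{k+1}\le\q^{k+1}-\q^k\quad\text{coordinatewise, with equality in the node coordinates.}
\end{equation}
Moreover, there is $\varepsilon>0$ such that, for every feasible point $\x$ of (\ref{problem}) and every $k\ge0$, the quantity $V_k\triangleq\|\x^k-\x\|_\tau^2+\|\q^k\|^2$ satisfies
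\begin{equation}\label{key}
2\big(f(\x)-f(\x^{k+1})\big)+\varepsilon\|\x^{k+1}-\x^k\|_\tau^2+\|\y^k-\q^k\|^2\le V_k-V_{k+1}.
\end{equation}
\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{Convergence of DPDA}

\begin{theorem}\label{thm}
Assume (\ref{steps}) and (\ref{large}). Let $(\x^\star,\lambda^\star,\theta^\star)$ be any saddle point of $L$, and let $\{\x^k\}$ be generated by DPDA from an arbitrary $\x^0$. Then $\x^K$ and $\bar\x^K\triangleq\frac1K\sum_{k=1}^K\x^k$ converge to one and the same maximizer of (\ref{problem}). For all $K\ge1$,
\begin{align}
\|\theta^\star\|\,\|B\bar\x^K\|+\sum\nolimits_l\lambda_l^\star h_l(\bar\x^K)&\le\frac{\Theta}{K},\label{feas}\\
\Big|\sum_{s\in\mathcal S}\mathbf p_s^T(\bar\m_s^K-\m_s^\star)\Big|&\le\frac{\Theta}{K},\label{util}
\end{align}
where $\Theta\triangleq\frac12R+\frac2\gamma\|\theta^\star\|^2+2\Lambda+2H$ and
\[
R\triangleq\|\x^0-\x^\star\|_\tau^2-\gamma\|B\x^0\|^2,\qquad\Lambda\triangleq\sum\nolimits_l\frac{(\lambda_l^\star)^2}{\kappa_l},\qquad H\triangleq\sum\nolimits_l\lambda_l^\star h_l(\x^0).
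\]
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

\begin{remark}
In this notation, the constant printed in \cite{Wang} is $\Theta_1=\frac12R+\frac2\gamma\|\theta^\star\|^2+\frac12\Lambda$. The correction changes the coefficient of $\Lambda$ and adds $2H$, which vanishes if no link is overloaded at the start. We always have $\Theta\le5\Theta_1$. Indeed, $h_l(\x^0)\le|A_l(\x^0-\x^\star)|$, so Lemma \ref{lem} in Appendix A gives $\sum_l\kappa_lh_l(\x^0)^2\le R$. Hence $2H\le2\sqrt{\Lambda R}\le2R+\frac12\Lambda$, and $\Theta-\Theta_1\le2R+2\Lambda\le4\Theta_1$.
\end{remark}

\begin{remark}
If the constraint of a link is listed in the Lagrangian at both end points, then $\lambda_l^\star$ is the sum of the two multipliers. The left side of (\ref{feas}) then equals the expression in \cite{Wang}, which sums over nodes and their links.
\end{remark}

\section{AN EXACTLY SOLVED EXAMPLE}\label{sec:example}

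This section shows that the correction is necessary and that $\Theta$ is sharp. It is not used in the proof of Theorem \ref{thm}.

Consider a path made of a source, a forwarding node and a destination. The first link has capacity $2$ and rate $x_s$. The second has capacity $1$ and rate $x_b$. Thus $B\x=x_b-x_s$. Take $\ell=2$, $\mathbf p_s=(0,0,1)$, $\xi_s=\frac12$ and $\zeta_s=\beta_s=2$. On $\X$ we have $L(\x,1,-1)=x_s-m_{s,2}-1\ge-1$. Equality holds at the feasible point $\x^\star$ given by $x_s=x_b=r_s=1$ and $\m_s=(1,0,1)$, which saturates the second link. So $(\x^\star,1,-1)$ is a saddle point.

Fix any $d>0$ as the common value of the constants in (\ref{steps}). For a large integer $K$, put $\varphi=\pi/K$, $\delta=\sin^2\varphi$ and
\[
\kappa=1,\qquad\tau_b=\frac1{6+d},\qquad\gamma=1-\frac\delta{\tau_b},\qquad\tau_s=\frac{6\delta}\gamma.
\]
Conditions (\ref{steps}) and (\ref{large}) hold. Define $a_0=(1-\gamma)/\gamma=O(K^{-2})$, $w_0=1$ and
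\begin{equation}\label{rec}
a_{k+1}=a_k+\delta w_k,\qquad w_{k+1}=w_k-(2a_{k+1}-a_k).
\end{equation}
This linear recursion has trace $2\cos^2\varphi$ and determinant $\cos^2\varphi$, so its eigenvalues are $e^{\pm\mathrm i\varphi}\cos\varphi$. Therefore
\[
w_k=\cos^k\!\varphi\,(\cos k\varphi-C\sin k\varphi),\qquad0<C=\frac{\delta+a_0}{\sin\varphi\cos\varphi}=O(1/K).
\]
For $0\le k\le K$ it follows that $-1-C\le w_k\le1$, and then that $a_k=O(1/K)$ uniformly.

We claim that, for large $K$, the following is a run of DPDA for $0\le k\le K$:
\[
x_b^k=1+a_k,\quad x_s^k=r_s^k=1+2a_k,\quad\m_s^k=(1,0,1+2a_k),\quad\lambda^k=1-w_k,\quad\theta^k=\gamma w_k-1.
\]
The initial values satisfy $\lambda^0=0$ and $\theta^0=\gamma B\x^0$. The forwarding node adds $-\tau_b(\lambda^k+\theta^k)=\delta w_k$ to its rate, which stays positive. Both price updates reduce to the second equation in (\ref{rec}), and there is no clipping because $w_k\le1$. The source adds $\tau_s(\theta^k,0,1)$ to $(x_s,r_s,m_{s,2})$ and projects onto $\mathcal A_s$. Since $\theta^k\le2$, projection onto the larger set $\{x_s=r_s\ge m_{s,2}\}$ replaces these three coordinates by their mean. Each of them thus grows by $\tau_s(1+\theta^k)/3=2\delta w_k$. The resulting point lies in $\mathcal A_s$, so it is also the projection onto $\mathcal A_s$. This proves the claim.

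Summing the second equation in (\ref{rec}) gives
\[
\sum_{k=1}^Ka_k=w_0-w_K+a_0-a_K=1+\cos^K(\pi/K)+O(1/K)\longrightarrow2.
\]
The left sides of (\ref{feas}) and (\ref{util}), multiplied by $K$, both equal $2\sum_{k=1}^Ka_k$ and so tend to $4$. On the other hand, $R=O(a_0^2/\delta)\to0$, $H=a_0\to0$ and $\gamma\to1$, whence
\[
\Theta_1\longrightarrow\tfrac52,\qquad\Theta\longrightarrow4.
\]
Both bounds therefore fail with $\Theta_1$, however large $d$ is. Moreover, neither the coefficient of $\Lambda$ nor that of $\|\theta^\star\|^2/\gamma$ in $\Theta$ can be lowered.

\section{CONCLUSIONS AND DIRECTIONS FOR FUTURE RESEARCH}

The convergence of DPDA and both of its $O(1/K)$ bounds follow from one inequality for the squared rate error plus the squared backlog. The argument keeps the step sizes and the arbitrary starting point of \cite{Wang}, and it yields a sharp constant. It would be interesting to find a similar backlog for networks in which nodes act on delayed information.

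\section*{APPENDIX A. PRELIMINARY RESULTS AND PROOF OF PROPOSITION \ref{prop}}

\subsection*{A.1. Preliminary results}

The step-size conditions are used only through the following estimate.

\begin{lemma}\label{lem}
Under (\ref{steps}) and (\ref{large}), there is $\varepsilon>0$ such that $\|\g(\x)-\g(\x')\|^2\le(1-\varepsilon)\|\x-\x'\|_\tau^2$ for all $\x,\x'$.
\end{lemma}

\begin{proof}
Let $\mathbf v=\x-\x'$. The Cauchy--Schwarz inequality, applied to each row, gives
\[
\sum_l\kappa_l(A_l\mathbf v)^2+\gamma\|B\mathbf v\|^2\le\sum_j\Big(\sum_{l:\,A_{lj}\ne0}\kappa_lm_l+\gamma\sum_{\rho:\,B_{\rho j}\ne0}n_\rho\Big)v_j^2.
\]
By (\ref{large}), the coefficient of $v_j^2$ is at most $\gamma(2+d_j)$ for a source rate and at most $\kappa_lm_l+\gamma(4+d_j)$ for a rate forwarded over $l$. For the other variables it is zero. By (\ref{steps}), each of these finitely many coefficients is strictly less than $1/\tau_j$.
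\end{proof}

\subsection*{A.2. Proof of Proposition \ref{prop}}

\begin{proof}
For every $k\ge0$ we have $\y^k=P_\Y(\q^k+\g^k)$. For $k\ge1$ this is the price update, and for $k=0$ it follows from the choice of $\q^0$. The projection only replaces negative link coordinates by zero. Hence the vector
\[
\y^k-\q^k-\g^k=\q^{k+1}-\q^k-\g^{k+1}
\]
is nonnegative, vanishes in the node coordinates, and is orthogonal to $\y^k$. The first two properties are (\ref{records}). The third says that $\ip{\y^k,\g^k}=\ip{\y^k,\y^k-\q^k}$. Substituting this in the expanded square of $\q^{k+1}=\y^k+(\g^{k+1}-\g^k)$, we obtain
\begin{equation}\label{identity}
\|\y^k-\q^k\|^2-2\ip{\y^k,\g^{k+1}}-\|\g^{k+1}-\g^k\|^2=\|\q^k\|^2-\|\q^{k+1}\|^2.
\end{equation}

The function minimized in (\ref{dpda}) is affine plus $\frac12\|\cdot-\x^k\|_\tau^2$. Since $\X$ is convex, its value at $\x$ exceeds its value at the minimizer $\x^{k+1}$ by at least $\frac12\|\x^{k+1}-\x\|_\tau^2$. Feasibility of $\x$ gives $\ip{\y^k,\g(\x)}\le0$, so
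\begin{equation}\label{primal}
2\big(f(\x)-f(\x^{k+1})\big)+2\ip{\y^k,\g^{k+1}}+\|\x^{k+1}-\x^k\|_\tau^2\le\|\x^k-\x\|_\tau^2-\|\x^{k+1}-\x\|_\tau^2.
\end{equation}
Adding (\ref{identity}) and (\ref{primal}) and applying Lemma \ref{lem} proves (\ref{key}).
\end{proof}

\section*{APPENDIX B. THE DISTRIBUTED FORM OF DPDA}

This appendix only connects (\ref{dpda}) with its implementation. As in \cite{Aybat,Wang}, let $\mathbf z^0=\x^0$ and $\mathbf z^{k+1}=\mathbf z^k+2\x^{k+1}-\x^k$, so that $\theta^k=\gamma B\mathbf z^k$. Let $u_{i,b}^k$ be the entry of $B\mathbf z^k$ for flow $i$ at node $b$, taken to be zero at a destination. The minimization in (\ref{dpda}) separates over the nodes. For the source $s$ of flow $i$ and for a forwarding node $b$, it becomes
\begin{align*}
(\x_s^{{\rm out},k+1},\m_s^{k+1},r_s^{k+1})&=P_{\mathcal A_s}\big([x_{s,l}^{{\rm out},k}+\gamma\tau_su_{i,e_l(s)}^k]_l,\ \m_s^k+\tau_s\mathbf p_s,\ r_s^k\big),\\
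x_{i,b,l}^{{\rm out},k+1}&=\max\big\{x_{i,b,l}^{{\rm out},k}-\tau_{i,b,l}\big(\lambda_l^k+\gamma(u_{i,b}^k-u_{i,e_l(b)}^k)\big),\,0\big\}.
\end{align*}
The listing of Algorithm 1 in \cite{Wang} has an additional summand $z_{i,b,l}^k$ in the forwarding update. It does not arise from the iteration (\ref{dpda}), which is the one derived and analyzed there, and we regard it as a misprint.

\section*{APPENDIX C. PROOF OF THEOREM \ref{thm}}

\begin{proof}
Let $\y^\star\in\Y$ be the scaled form of $(\lambda^\star,\theta^\star)$, so that $\|\y^\star\|^2=\Lambda+\|\theta^\star\|^2/\gamma$. The saddle-point property implies that $\x^\star$ is a maximizer of (\ref{problem}), that $\ip{\y^\star,\g(\x^\star)}=0$, and that
\begin{equation}\label{saddle}
f(\x)-f(\x^\star)\le\ip{\y^\star,\g(\x)}\qquad\text{for all }\x\in\X.
\end{equation}

\emph{Error bounds.} Let $\Delta=f(\x^\star)-f(\bar\x^K)$, and let $F\ge0$ be the left side of (\ref{feas}). Sum (\ref{key}) with $\x=\x^\star$ over $0\le k<K$. Of the squares on the left, keep only $\|\y^0-\q^0\|^2=\|\q^0\|^2+\gamma\|B\x^0\|^2$. This gives
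\[
2K\Delta+\|\q^K\|^2\le R.
\]
Summing (\ref{records}) gives $K\g(\bar\x^K)\le\q^K-\q^0$, with equality in the node coordinates. So the node block of $\q^K$ is $K\sqrt\gamma\,B\bar\x^K$, and $Kh_l(\bar\x^K)\le|q_l^K|/\sqrt{\kappa_l}+h_l(\x^0)$ for each link. By Cauchy--Schwarz, $KF\le\|\y^\star\|\,\|\q^K\|+H$. Therefore
\[
K(\Delta+2F)\le\tfrac12R-\tfrac12\|\q^K\|^2+2\|\y^\star\|\,\|\q^K\|+2H\le\tfrac12R+2\|\y^\star\|^2+2H=\Theta.
\]
Inequality (\ref{saddle}) at $\bar\x^K\in\X$ gives $\Delta\ge-F$. Hence both $F$ and $|\Delta|$ are at most $\Delta+2F$, which proves (\ref{feas}) and (\ref{util}).

\emph{Convergence.} By (\ref{saddle}) and (\ref{records}), $f(\x^{k+1})-f(\x^\star)\le\ip{\y^\star,\q^{k+1}-\q^k}$. Add twice this inequality to (\ref{key}). With $E_k\triangleq\|\x^k-\x^\star\|_\tau^2+\|\q^k-\y^\star\|^2$, the result is
\[
\varepsilon\|\x^{k+1}-\x^k\|_\tau^2+\|\y^k-\q^k\|^2\le E_k-E_{k+1}.
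\]
So $E_k$ is nonincreasing for every saddle point, and $(\x^k,\q^k)$ has a cluster point $(\hat\x,\hat\y)$. Also $\x^{k+1}-\x^k\to0$ and $\y^k-\q^k\to0$, and then $\y^{k+1}-\y^k\to0$ by (\ref{backlog}). Thus $(\hat\x,\hat\y)$ is a fixed point of the continuous map (\ref{dpda}). At a fixed point, the optimality conditions of the updates say that $\hat\x$ minimizes $L(\cdot,\hat\y)$ over $\X$ and that $\hat\y$ maximizes $L(\hat\x,\cdot)$ over $\Y$. Hence $(\hat\x,\hat\y)$ is a saddle point. The sequence $E_k$ formed with this saddle point is nonincreasing and has a subsequence tending to zero. It follows that $\x^k\to\hat\x$, and so $\bar\x^K\to\hat\x$.
\end{proof}

\end{document}
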